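# Anchor & Align: Global Contraction of Representation Alignment for Inverse Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Representation alignment (REPA) guides a diffusion or flow-based solver by matching its hidden features to those of a proxy image. Sfountouris, Daras and Giampouras proved that a REPA step contracts toward the clean latent inside a Euclidean ball of constant radius. In dimension $d$, that ball contains noisy states only up to noise level $\sigma=O(d^{-1/2})$. For layered encoders with arbitrary weights, we show (a) that the same step contracts up to $\sigma\asymp(\log d)^{-1/2}$, and (b) that a correction computed from one stored state of that noise level, the *anchor*, makes the update contract at **every** point of the latent space. The result needs no prior, allows proxy errors of any size, and requires a well-conditioned Jacobian only at the clean latent. The noise level and the limiting error are optimal up to constants among all recovery methods. We also prove that, without the correction, repeated REPA steps can fail just beyond $\sigma=d^{-1/4}$.

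## 1 Introduction

Diffusion and flow-based models solve inverse problems by steering their sampling trajectory with the measurements [4]. Their hidden states can also be trained to predict the features of a visual encoder such as DINOv2 [2, 3]. Sfountouris, Daras and Giampouras [1] turned this alignment into a second source of guidance. Each step moves the state so that its predicted features approach those of a proxy for the unknown image.

Their contraction result [1, Propositions 4.4 and A.3] explains the effect of this step near the clean latent. Its radius, however, does not grow with the dimension, while a state with noise level $\sigma$ is at distance about $\sigma\sqrt d$. The guarantee therefore begins only when almost all the noise is gone. This raises the following question:

> *How much noise can representation alignment tolerate, and can its contraction be made to hold at every state?*

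Let $m\le1$ denote the inverse condition number of the encoder, $L$ its curvature bound, and $\varepsilon$ the error in the proxy features. For constant depth and width $O(d)$, the answer is as follows, up to constant factors.

| | States covered | Tolerated noise level | Limiting error |
|---|---|---|---|
| REPA [1] | ball of radius $m^2/L$ | $m^2/(L\sqrt d)$ | $\varepsilon/m^2$ |
| Anchored REPA | all of $\mathbb R^d$ | $m/(L\sqrt{\log d})$, in the anchor | $\varepsilon/m$ |
| Limit for any method | | $m/(L\sqrt{\log d})$ | $\varepsilon/m$ |

**Contributions.**

- We introduce the anchored REPA update and prove a deterministic contraction inequality that holds for every state, anchor and proxy (Proposition 4.3, our main result).
- We show that a noisy anchor at distance of order $(m/L)\sqrt{d/\log d}$ adds no error (Corollary 4.4).
- For the unmodified update, we find the exact one-step rate and radius under the hypotheses of [1]. For layered encoders we extend that step to the larger distance, and show that iterating it can fail (Propositions 4.5 and 4.6).
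- We prove matching lower bounds, and show that Euclidean smoothness alone permits no gain in the dimension (Proposition 4.7).

## 2 Related Work

### 2.1 Diffusion Models with Representation Guidance

A diffusion or flow model is trained on interpolants $\alpha_tz^*+\sigma_t\xi$, where $z^*\in\mathbb R^d$ is the latent of a clean image and $\xi\sim\mathcal N(0,I)$. We fix the timestep and divide by $\alpha_t$, so an interpolant has the form $z^*+\sigma\xi$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

Let $F(z)$ stack the $N$ patch features produced by the diffusion encoder and its projection head. Let $J$ be its Jacobian, and let $c$ stack the proxy features. For normalized patches, the sum of cosine similarities is $N-\frac12|F(z)-c|^2$. The REPA update is thus

$$z^{\mathrm{REPA}}=z-\lambda J(z)^\top(F(z)-c).\tag{1}$$

Our results hold with or without this normalization. We put $\varepsilon=|c-F(z^*)|$. In the notation of [1], $\varepsilon\le\sqrt N(\sqrt{\mathrm{ApproxErr}}+\sqrt{\mathrm{MisREPA}})$, with the misalignment measured at the timestep in use.

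REPA-G [5] uses similar guidance for conditional generation. It studies sampling from a tilted distribution, whereas we study recovery of a given latent.

### 2.2 Local Contraction of Gradient Updates

In [1], the constants of the encoder $G$ and the head $g_\phi$ enter through

$$m=m_Gm_\phi,\qquad M=M_GM_\phi,\qquad L=L_\phi M_G^2+L_GM_\phi .$$

These bound $\sigma_{\min}(J(z))$ from below, $\|J\|$ from above, and the Lipschitz constant of $J$ on the segment $[z,z^*]$. Dividing $F$ and $c$ by $M$, we take $M=1$. Our step size is twice the one in [1]. For $\lambda\le1$, their result then reads

$$|z-z^*|<\frac{m^2}{L}\quad\Longrightarrow\quad|z^{\mathrm{REPA}}-z^*|\le\Big(1-\frac{\lambda m^2}2\Big)|z-z^*|+\lambda\varepsilon.\tag{2}$$

Update (1) is the nonlinear Landweber iteration. Its classical analyses assume a tangential cone condition [6], a stability estimate [7], or Jacobian bounds [8] throughout a ball containing the iterates. We use the squared-distance argument of [6]. At the distances we consider, the encoder can have many preimages of $F(z^*)$, so these analyses do not give recovery.

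### 2.3 Incoherence and Network Inversion

Penalizing large coordinates to keep iterates in a benign region is an idea from matrix completion [9, 10]. For several random measurement models, gradient descent stays in such a region unaided [11]. Liu, Zhu and Belkin [12] observed that the curvature of a network is controlled by maximum norms of its layerwise derivatives. Our correction combines these ideas, with a penalty on tangent vectors recomputed at each state.

Global results for inverting networks, such as [13], assume random weights. Xun, Gupta and Price [14] use a Gaussian-perturbed copy of the signal as side information, for linear measurements and locally log-concave priors. Here the weights and the signal are arbitrary, and the map is nonlinear.

## 3 Proposed Approach

We use the fact that nonlinearities in a network act on small blocks of coordinates, such as neurons or tokens. For a vector $u$ split into blocks $u^{[n]}$, let $|u|_{\max}=\max_n|u^{[n]}|$.

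**Assumption 3.1 (Layered encoder).** We have $F=\Phi_K\circ\dots\circ\Phi_1$. The input of each layer is split into blocks of at most $b$ coordinates, with $W$ blocks in total. Each layer is continuously differentiable, and for all $h,h',u$,

$$\|\nabla\Phi_k(h)\|\le1,\qquad\big|(\nabla\Phi_k(h)-\nabla\Phi_k(h'))u\big|\le L_k\,|h-h'|\,|u|_{\max}.\tag{3}$$

We set $L=\sum_kL_k>0$.

Write $h_0(z)=z$ and $h_k(z)=\Phi_k(h_{k-1}(z))$. Let $J_k$ be the Jacobian of $h_k$, so that $J_0=I$ and $J_K=J$.

**On the normalization.** The first bound in (3) is a choice of units. If the layers have constants $M_k$ and $\tilde L_k$ in place of $1$ and $L_k$, divide $h_k$ by $M_1\cdots M_k$. Then (3) holds with $L_k=\tilde L_kM_1\cdots M_{k-1}/M_k$. With two layers and one block each, this is the smoothness hypothesis of [1], imposed globally, with the same $L$.

**On the encoders covered.** Lemma A.2 verifies (3) for dense affine layers, smooth blockwise maps, and softmax attention preceded by layer normalization. For a transformer of fixed depth and token width, the constants do not depend on the number of tokens.

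**The anchored update.** Fix a point $a\in\mathbb R^d$, the anchor, such as a stored diffusion state. Let $\mathcal S_\tau$ be blockwise soft thresholding:

$$\mathcal S_\tau(u)^{[n]}=\big(1-\tau/|u^{[n]}|\big)_+u^{[n]},$$

with zero blocks mapped to zero. We propagate the displacement $z-a$ through the linearized network and penalize the part that exceeds $\tau$.

> **Algorithm 1: Anchored REPA update**
>
> **Require:** state $z$, anchor $a$, proxy features $c$, threshold $\tau$, step size $\lambda$
>
> 1. $u_0\leftarrow z-a$, and $u_k\leftarrow\nabla\Phi_k(h_{k-1}(z))\,u_{k-1}$ for $1\le k<K$
> 2. $w_k\leftarrow\mathcal S_\tau(u_k)$ for $0\le k<K$
> 3. $g\leftarrow J(z)^\top(F(z)-c)+16K\sum_{k<K}J_k(z)^\top w_k$
> 4. **return** $z^+=z-\lambda g$

Line 1 is one forward-mode pass. Line 3 is the usual backward pass, with $16Kw_k$ added at layer $k$. If no block exceeds the threshold, the update equals (1).

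**On the use of tangents.** Comparing the activations $h_k(z)$ and $h_k(a)$ would penalize the clean latent itself. Noise in the anchor biases each neuron by order $\sigma^2$, and a dense layer can sum these biases into a single entry of order $\sigma^2\sqrt d$. At $z=z^*$, the tangent $u_k$ is linear in the noise and has no such bias.

## 4 Theoretical Results

We first prove global contraction of the anchored update. We then examine the unmodified update, and finally the limits that apply to every method. Two quantities describe the quality of an anchor.

**Definition 4.1 (Patchwise norm).** For $v\in\mathbb R^d$, let
$$|v|_\star=\max_{0\le k<K}|J_k(z^*)v|_{\max}.$$

**Definition 4.2 (Anchor error).** For an anchor $a$ and threshold $\tau$, let
$$\mathrm{AnchorErr}(a)=\sum_{k=0}^{K-1}\big|\mathcal S_\tau\big(J_k(z^*)(a-z^*)\big)\big|.$$

The anchor error vanishes exactly when $|a-z^*|_\star\le\tau$. We always have $|v|_\star\le|v|$, and the gap is large when $v$ is spread over many blocks.

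**Global Contraction of the Anchored Update.** The next result places no restriction on the state, the anchor or the proxy.

**Proposition 4.3 (Main result).** *Suppose Assumption 3.1 holds and $\sigma_{\min}(J(z^*))\ge m>0$. Let*
$$0<\tau\le\frac m{48KL},\qquad0<\lambda\le\frac1{64K^2}.$$
*For any $a$ and $c$, define*
$$C_1=1-\frac{\lambda m^2}{16},\qquad R=\frac{11}m\big(\varepsilon+8K\,\mathrm{AnchorErr}(a)\big).$$
*Then for every $z\in\mathbb R^d$, Algorithm 1 satisfies*
$$\big(|z^+-z^*|-R\big)_+\le C_1\big(|z-z^*|-R\big)_+.\tag{4}$$
*If $|a-z^*|_\star\le\tau$, then $R=11\varepsilon/m$, and moreover*
$$|z^+-z^*|\le C_1|z-z^*|+\lambda\varepsilon\qquad\text{for every }z\in\mathbb R^d.\tag{5}$$

All proofs are in Appendix A.1. Inequality (5) has the form of (2), with no radius. The proof shows that the error of linearizing $F$ can be large only when some $w_k$ is large, and that the correction then points toward $z^*$.

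Since (4) is global, it can be combined with any base solver. Suppose $z^{(j+1)}=(z^{(j)})^++\Delta_j$, where $\Delta_j$ collects the drift, measurement and noise increments. Induction gives

$$|z^{(j)}-z^*|\le R+C_1^j\,|z^{(0)}-z^*|+\sum_{i<j}C_1^{\,j-1-i}|\Delta_i|.$$

One may also append a layered measurement map to $F$ and the measurement to $c$. Then only their joint Jacobian has to be well conditioned.

**Noisy States as Anchors.** Gaussian noise is small in the patchwise norm, whatever the weights and the clean latent.

**Corollary 4.4.** *In the setting of Proposition 4.3, fix $z^*$ and let $a=z^*+\sigma\xi$ with $\xi\sim\mathcal N(0,I)$. Put $\chi=\sqrt b+\sqrt{2\log(W/\delta)}$ for $\delta\in(0,1)$.*

1. *With probability at least $1-\delta$, we have $|\xi|_\star\le\chi$. If $\sigma\le\tau/\chi$, then on this event $R=11\varepsilon/m$ and (5) holds, simultaneously for all states and all proxies.*
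2. *If $\sigma\le\tau/(2\sqrt b)$, then $\mathbb E\,\mathrm{AnchorErr}(a)^2\le2KW\sigma^2\exp(-\tau^2/(8\sigma^2))$.*

Take $\tau=m/(48KL)$, with $K,b$ constant and $W=O(d)$. Part 1 permits $\sigma\asymp m/(L\sqrt{\log d})$. With an exact proxy, the iterates then converge geometrically to $z^*$ from any starting point. Part 2 covers noise levels independent of $d$, where the limiting squared error per coordinate is exponentially small in $(m/(L\sigma))^2$.

**Effect of the Unmodified Update.** One step of (1) also satisfies a stronger inequality than (2).

**Proposition 4.5.** *Suppose the singular values of $J(z)$ lie in $[m,1]$, with $J(z)$ of full column rank, and $J$ is $L$-Lipschitz on $[z,z^*]$. Let $\theta=\frac12|z-z^*|$. Under Assumption 3.1 one may instead take $\theta=\frac32|z-z^*|_\star$. If $L\theta<m$ and $0<\lambda\le1$, then*
$$|z^{\mathrm{REPA}}-z^*|\le\big(1-\lambda m(m-L\theta)\big)|z-z^*|+\lambda\varepsilon.\tag{6}$$
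*If $\varepsilon\le(m-L\theta)|z-z^*|$, the last term improves to $\lambda m\varepsilon$. For the Euclidean choice of $\theta$, this improved bound is attained, and no update rule guarantees contraction at distance $2m/L$.*

Under the hypotheses of [1], this implies (2) and enlarges the radius from $m^2/L$ to $2m/L$, the uniqueness radius familiar from Newton–Kantorovich theory. For a layered encoder and $z=z^*+\sigma\xi$ with $\sigma\le m/(3L\chi)$, it gives the conclusion of (2) on the event of Corollary 4.4.

After one step the error is no longer Gaussian, and it can concentrate on a single coordinate. This is why the correction is needed.

**Proposition 4.6.** *Let $\sigma=\sigma_d$ satisfy $\sigma d^{1/4}\to\infty$ and $\sigma\sqrt{\log d}\to0$. There are encoders with unit-norm patches that, after rescaling, satisfy the hypotheses of Proposition 4.3 with $K=3$, $b=1$, $W=4d$ and absolute constants $m,L$, and have the following property. Take $c=F(z^*)$ and start at $a=z^*+\sigma\xi$. With probability tending to one:*

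1. *iterating (1) with any $0<\lambda\le1/\sup_z\|J(z)\|^2$ stays at distance at least $4$ from $z^*$ forever;*
2. *iterating Algorithm 1 on the rescaled encoder, with $\tau=m/(48KL)$ and $\lambda=1/(64K^2)$, converges to $z^*$.*

**Limits of Any Recovery Method.** Consider any estimator $\hat z$ that knows $F$ and observes both $F(z^*)$ and $z^*+\sigma\xi$.

**Proposition 4.7.**

1. *For all $m\in(0,1]$ and $L>0$, there is an encoder satisfying Assumption 3.1 with $K=b=1$ and $\sigma_{\min}(J)\equiv m$, and a distribution of $z^*$, such that*
$$\mathbb P(|\hat z-z^*|<r)\le(1-p)^d,\qquad\mathbb E|\hat z-z^*|^2\ge r^2pd,$$
*where $r=\pi m/L$ and $p=\mathbb P(\mathcal N(0,1)>r/\sigma)$.*
2. *There are absolute constants $m,L>0$ and, for each $d$, a map $F$ and a distribution of $z^*$, with $\|J\|\le1$, $J$ globally $L$-Lipschitz and $\sigma_{\min}(J(z^*))\ge m$, such that*
$$\mathbb P(|\hat z-z^*|<1)\le\frac{8\sigma^{-2}+\log2}{d\log2}.$$

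In part 1, the success probability tends to zero once $\sigma\ge\pi m/(L\sqrt{\log d})$. The noise threshold and the exponent in Corollary 4.4 are therefore optimal up to constant factors. Part 2 shows that Euclidean smoothness alone rules out recovery when $\sigma\sqrt d\to\infty$, so some structure such as Assumption 3.1 is necessary.

The error $\varepsilon/m$ is also unavoidable. For $F(z)=mz$, the proxy $c=0$ is consistent with two opposite latents of norm $\varepsilon/m$.

## 5 Conclusions

For layered encoders, the reach of representation alignment is governed by the error per block. Thresholding the tangents from one stored state turns the local contraction of [1] into a global one, with optimal noise tolerance and limiting error up to constants.

The global result concerns a modified update, and its constants come from worst-case layer bounds that may be pessimistic for trained networks. Corollary 4.4 models the anchor as an interpolant of the clean latent. We do not prove that a particular solver produces such a state, although Proposition 4.3 applies to whichever anchor is supplied. We report no experiments.

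## A Appendix

### A.1 Proofs

**Lemma A.1.** *Under Assumption 3.1, for all $z,z',t\in\mathbb R^d$, $\tau\ge0$ and $0\le j\le K$,*
$$|(J_j(z')-J_j(z))t|\le L\tau|z'-z|+2\sum_{k<j}|\mathcal S_\tau(J_k(z)t)|.$$

*Proof.* Let $A_k=\nabla\Phi_k(h_{k-1}(z))$, and define $A_k'$ likewise at $z'$. Telescoping gives
$$J_j(z')-J_j(z)=\sum_{k=1}^jA_j'\cdots A_{k+1}'(A_k'-A_k)J_{k-1}(z).$$
Split $J_{k-1}(z)t=p+q$, where $q=\mathcal S_\tau(J_{k-1}(z)t)$ and $|p|_{\max}\le\tau$. Since $h_{k-1}$ is $1$-Lipschitz, (3) gives
$$|(A_k'-A_k)p|\le L_k\tau|z'-z|,\qquad|(A_k'-A_k)q|\le2|q|.$$
The remaining factors have norm at most one. Summing over $k$ proves the claim. ∎

**Proof of Proposition 4.3.** Put $v=z-z^*$, $e=a-z^*$ and $X=\mathrm{AnchorErr}(a)$. Then $u_k=J_k(z)(v-e)$. Define
$$\rho=|F(z)-c|,\qquad\Omega=\sum_{k<K}|w_k|,\qquad B=L\tau|v|+2X.$$

*Step 1: the linearization error.* For $s\in[0,1]$, let $z_s=z^*+sv$. Since $v=(z-a)+e$,
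$$(J(z_s)-J(z))v=(J(z_s)-J(z))(z-a)+(J(z_s)-J(z^*))e-(J(z)-J(z^*))e.$$
Apply Lemma A.1 with base point $z$ to the first term, and with base point $z^*$ to the other two. Their norms are at most
$$L\tau(1-s)|v|+2\Omega,\qquad L\tau s|v|+2X,\qquad L\tau|v|+2X.$$
Hence
$$|(J(z_s)-J(z))v|\le2B+2\Omega.\tag{7}$$
Integrating over $s$ and using $|c-F(z^*)|=\varepsilon$ gives
$$|F(z)-c-J(z)v|\le\varepsilon+2B+2\Omega.\tag{8}$$
Combining (8) with (7) at $s=0$,
$$m|v|\le|J(z^*)v|\le\rho+\varepsilon+4B+4\Omega.\tag{9}$$

*Step 2: the direction of the correction.* For $k<K$, write $J_k(z)e=p_k+r_k$, where
$$p_k=J_k(z^*)e-\mathcal S_\tau(J_k(z^*)e).$$
Then $|p_k|_{\max}\le\tau$. By Lemma A.1,
$$|r_k|\le|\mathcal S_\tau(J_k(z^*)e)|+L\tau|v|+2\sum_{i<k}|\mathcal S_\tau(J_i(z^*)e)|\le B.$$
The definition of soft thresholding gives
$$\langle u_k,w_k\rangle=|w_k|^2+\tau\sum_n|w_k^{[n]}|,\qquad\langle p_k,w_k\rangle\ge-\tau\sum_n|w_k^{[n]}|.$$
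Since $J_k(z)v=u_k+p_k+r_k$, it follows that $\langle J_k(z)v,w_k\rangle\ge|w_k|^2-B|w_k|$. Summing and applying Cauchy–Schwarz,
$$\sum_{k<K}\langle J_k(z)v,w_k\rangle\ge\frac{\Omega^2}K-B\Omega.\tag{10}$$

*Step 3: descent.* Put $Q=\rho+4\Omega$ and $\beta=\varepsilon+4KB$. By (8) and (10),
$$\langle g,v\rangle\ge\rho^2-2\rho\Omega+16\Omega^2-\rho(\varepsilon+2B)-16KB\Omega\ge\tfrac38Q^2-\beta Q.$$
The last inequality uses $\rho^2-2\rho\Omega+16\Omega^2=\frac38Q^2+\frac58(\rho-4\Omega)^2$.

We also have $|g|\le\rho+16K\Omega\le4KQ$. Since $16K^2\lambda\le\frac14$,
$$|z^+-z^*|^2\le|v|^2-\lambda\big(\tfrac12Q^2-2\beta Q\big).$$
By (9), $m|v|\le Q+\beta$. Therefore
$$\tfrac12Q^2-2\beta Q=\tfrac14(Q+\beta)^2+\tfrac14(Q-5\beta)^2-\tfrac{13}2\beta^2\ge\tfrac14m^2|v|^2-\tfrac{13}2\beta^2.$$

Let $E=\varepsilon+8KX$. The bound on $\tau$ gives $\beta\le E+m|v|/12$, so
$$\tfrac{13}2\beta^2\le13E^2+\tfrac{13}{144}m^2|v|^2\le13E^2+\tfrac18m^2|v|^2.$$
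With $\alpha=\lambda m^2/8$ and $R=11E/m$, we conclude that
$$|z^+-z^*|^2\le(1-\alpha)|v|^2+13\lambda E^2\le(1-\alpha)|v|^2+\alpha R^2.$$

On $[0,\infty)$, the function $x\mapsto\sqrt{(1-\alpha)x^2+\alpha R^2}$ is increasing, fixes $R$, and has Lipschitz constant at most $\sqrt{1-\alpha}\le C_1$. This proves (4).

If $X=0$, apply (4) with $c$ replaced by $F(z^*)$, for which $R=0$. Restoring $c$ changes $z^+$ by $\lambda J(z)^\top(c-F(z^*))$, whose norm is at most $\lambda\varepsilon$. This proves (5). ∎

**Proof of Corollary 4.4.** Each block of $J_k(z^*)\xi$ equals $P\xi$ for a deterministic matrix $P$ with at most $b$ rows and $\|P\|\le1$. The function $|P\xi|$ is $1$-Lipschitz and has mean at most $\sqrt b$. Gaussian concentration gives
$$\mathbb P(|P\xi|>\sqrt b+x)\le\exp(-x^2/2)\qquad(x\ge0).$$
A union bound over the $W$ blocks proves part 1.

For part 2, $\sigma\sqrt b\le\tau/2$ implies
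$$\mathbb E(\sigma|P\xi|-\tau)_+^2\le\int_0^\infty2x\exp\Big(-\frac{(\tau/2+x)^2}{2\sigma^2}\Big)dx\le2\sigma^2\exp\Big(-\frac{\tau^2}{8\sigma^2}\Big).$$
Sum over the blocks and apply Cauchy–Schwarz to the $K$ terms of the anchor error. ∎

**Proof of Proposition 4.5.** Write $v=z-z^*$, $J=J(z)$ and $w=F(z)-c-Jv$. The new error is
$$v'=(I-\lambda J^\top J)v-\lambda J^\top w.$$
We first show that, for $q\in[0,1]$,
$$|w|\le qm|v|\quad\Longrightarrow\quad|v'|\le C|v|,\qquad C=1-(1-q)\lambda m^2.\tag{11}$$

By continuity we may assume $q>0$ and $\lambda<1$. Let $s_i$ be the singular values of $J$, and put $\mu=\lambda m^2$ and $x_i=\lambda s_i^2\in[\mu,1]$. In singular coordinates, $v_i'=(1-x_i)v_i-\lambda s_iw_i$. By Cauchy–Schwarz,
$$(v_i')^2\le\Big(\frac{(1-x_i)^2}{1-\mu}+qx_i\Big)\Big((1-\mu)v_i^2+\frac\lambda qw_i^2\Big).$$
The first factor is at most $1-(1-q)x_i\le C$. The second factors sum to at most $(1-\mu+q\mu)|v|^2=C|v|^2$. This proves (11).

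Next, $|F(z)-F(z^*)-Jv|\le L\theta|v|$. For the Euclidean choice of $\theta$, this is Taylor's bound. For the other choice, use Lemma A.1 twice with base point $z^*$ and $\tau=|v|_\star$ to get
$$|(J(z^*+sv)-J(z))v|\le(1+s)L|v|_\star|v|,$$
and integrate over $s\in[0,1]$.

If $\varepsilon\le(m-L\theta)|v|$ and $v\ne0$, then (11) with $q=(L\theta|v|+\varepsilon)/(m|v|)$ gives the improved bound. The case $v=0$ is immediate. For (6), apply (11) with $c=F(z^*)$ and then restore $c$, at a cost of at most $\lambda\varepsilon$.

For sharpness, take $d=1$, $F(x)=mx-Lx|x|/2$ and $z=0$. Then $|F'|\le m$ on $[-2m/L,2m/L]$. For $0<z^*<2m/L$ and $c=F(z^*)-\varepsilon$, the update is $\lambda m(F(z^*)-\varepsilon)$, which attains the improved bound. Finally, $F(\pm2m/L)=0$, and no point is closer than $2m/L$ to both of these latents. ∎

**Proof of Proposition 4.6.** Let $\operatorname{circ}(x)=(\cos x,\sin x)$, and put
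$$z^*=0,\qquad\gamma=\frac{4\pi}{\sigma^2d},\qquad H(z)=\gamma\sum_{n\ge2}(1-\cos z_n),\qquad\varphi(z)=z_1+H(z).$$
Note that $\gamma\sqrt d\to0$. Let $F(z)$ consist of 15 copies of $\operatorname{circ}(\varphi(z))$, followed by $\operatorname{circ}(z_n)$ for $n\ge2$.

This encoder has three layers: the coordinatewise map $z_n\mapsto(z_n,1-\cos z_n)$, a linear map of norm $1+o(1)$ with output $(\varphi,z_2,\dots,z_d)$, and a final coordinatewise map. Also $|J(0)v|\ge|v|$. By Lemma A.2, the rescaled encoder has the stated constants. Corollary 4.4 with $\delta=1/d$ proves part 2.

For part 1, $\|J(0)\|^2=15$ forces $\lambda\le1/15$. Update (1) reads
$$z_1'=z_1-15\lambda\sin\varphi(z),\qquad z_n'=z_n-\lambda\big(1+15\gamma\sin\varphi(z)\big)\sin z_n\quad(n\ge2).$$
At the starting point, $\max_n|z_n|\to0$ and $\gamma\sum_{n\ge2}z_n^2\to4\pi$ in probability. Hence $\varphi(z)\to2\pi$. With probability tending to one, the starting point satisfies
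$$\max_{n\ge2}|z_n|\le1,\qquad\gamma\sum_{n\ge2}z_n^2\le13,\qquad\varphi(z)\in[3\pi/2,5\pi/2].\tag{12}$$

We show that the update preserves (12) once $15\gamma\le0.1$. Each $z_n$ with $n\ge2$ moves toward zero without crossing it, by at most $1.1\lambda|z_n|$. So the first two conditions persist, and
$$|H(z')-H(z)|\le1.1\lambda\gamma\sum_{n\ge2}z_n^2<15\lambda.$$
The map $x\mapsto x-15\lambda\sin x$ is nondecreasing. It therefore sends $[3\pi/2,5\pi/2]$ into $[3\pi/2+15\lambda,\,5\pi/2-15\lambda]$. Since
$$\varphi(z')=\varphi(z)-15\lambda\sin\varphi(z)+H(z')-H(z),$$
the third condition persists too.

Finally, $\varphi$ is $(1+o(1))$-Lipschitz and $\varphi(0)=0$. For large $d$, (12) thus implies $|z-z^*|\ge4$. ∎

**Proof of Proposition 4.7.** For part 1, take $F^{[n]}(z)=(m^2/L)\operatorname{circ}(Lz_n/m)$. All singular values of $J$ equal $m$, and (3) holds with constant $L$.

Let $z^*$ be uniform on $\{-r,r\}^d$, a set on which $F$ is constant. The signs of its coordinates are then observed only through independent Gaussian channels. The optimal rule, both for one sign and for the whole vector, takes the signs of the observations. It errs independently with probability $p$ in each coordinate. Rounding $\hat z$ to $\{-r,r\}^d$ gives another rule, and an error in coordinate $n$ forces $|\hat z_n-z_n^*|\ge r$. Both bounds follow.

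For part 2, let $x_1,\dots,x_n$ be a maximal $2$-separated subset of the ball of radius $4$. The balls of radius $2$ around these points cover it, so $n\ge2^d$. Fix a smooth function $\eta$ that equals one near zero and vanishes on $[1/2,\infty)$. Put
$$F(z)=m\sum_i(z-x_i)\,\eta(|z-x_i|^2).$$
The summands have disjoint supports, and their first two derivatives have operator norms bounded independently of $d$. For a small absolute constant $m$, the smoothness conditions therefore hold, with $F(x_i)=0$ and $J(x_i)=mI$.

Let $z^*$ be uniform on these points. Its mutual information with the observations satisfies
$$\mathcal I\le\max_i\mathrm{KL}\big(\mathcal N(x_i,\sigma^2I)\,\|\,\mathcal N(0,\sigma^2I)\big)\le8/\sigma^2.$$
An estimate at distance less than one identifies the index. By Fano's inequality, this has probability at most $(\mathcal I+\log2)/\log n$. ∎

### A.2 Layers Satisfying Assumption 3.1

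**Lemma A.2.** *Suppose the maps $\psi$ and $\psi_n$ below have Jacobians that are bounded by $M_0$ and $L_0$-Lipschitz. Before rescaling, the following layers have the stated constants $(M_k,\tilde L_k)$.*

1. *An affine layer $h\mapsto Ah+h_0$ has constants $(\|A\|,0)$.*
2. *A blockwise layer $h\mapsto(\psi_n(h^{[n]}))_n$ has constants $(M_0,L_0)$.*
3. *An averaging layer $h\mapsto\big(\frac1N\sum_{j=1}^N\psi(h^{[i]},h^{[j]})\big)_{i=1}^N$ has constants $(\sqrt2M_0,2L_0)$.*

*Proof.* Part 1 is immediate. Put $D=\nabla\Phi(h)-\nabla\Phi(h')$ and $t=h-h'$. In part 2, the Jacobian is block diagonal, and
$$|Du|^2\le L_0^2\sum_n|t^{[n]}|^2|u^{[n]}|^2\le L_0^2|t|^2|u|_{\max}^2.$$
In part 3, Jensen's inequality gives
$$|\nabla\Phi(h)u|^2\le\frac{M_0^2}N\sum_{i,j}\big(|u^{[i]}|^2+|u^{[j]}|^2\big)=2M_0^2|u|^2,$$
$$|Du|^2\le\frac{L_0^2}N\sum_{i,j}\big(|t^{[i]}|^2+|t^{[j]}|^2\big)\cdot2|u|_{\max}^2=4L_0^2|t|^2|u|_{\max}^2.\qquad∎$$

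Tokenwise MLPs with GELU or SiLU activations fall under part 2, as does layer normalization with its usual positive stabilizer. Residual connections are handled by carrying a copy of each token.

After layer normalization, the query, key and value maps $\mathsf q,\mathsf k,\mathsf v$ are bounded and have bounded derivatives. An attention head is then an averaging layer with
$$\psi(x,x')=\exp\langle\mathsf q(x),\mathsf k(x')\rangle\,\big(1,\mathsf v(x')\big),$$
followed by tokenwise division by the first entry. That entry is bounded away from zero and the others are bounded, so a smooth cutoff extends the division to a map covered by part 2. The final normalization of the patch features is covered in the same way, provided the output norms of the head are bounded away from zero. None of these constants depends on $N$.
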